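# Minimax Camera Motion Estimation near Critical Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative pose of two calibrated cameras is usually estimated from $m$ noisy matches under the assumption that the scene avoids the critical quadrics. We determine, up to constants, what accuracy is possible when this assumption is weakened or dropped. The noise is Gaussian, of level $\sigma\le1$, in one image. We assume bounded geometry, well-spread image points and non-vanishing parallax; planes and quadrics are allowed. Let $\lambda\ge0$ be a small lower bound on the second smallest eigenvalue of the noise-free $9\times9$ epipolar moment matrix, and let $r=\sigma\sqrt{\lambda+\sigma^2}/(\lambda\sqrt m)$. For large $m$, the minimax error is of order $\min\{1,r\}$ for estimators that return one or two candidate poses. It is of order $\min\{(\sigma^2/m)^{1/6},r\}$ for any fixed number of candidates from three on. Thus three candidates, and no fewer, give uniform consistency when $\lambda=0$. The upper bound rests on a uniform stability version of the classical theorem that two views of a surface have at most three interpretations. Maximum likelihood with unconstrained depths misses the optimal rate. On a cylinder that determines the motion uniquely, and at fixed $\sigma$, its nearest stationary point lies at distance of order $m^{-1/10}$ from the truth.

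## 1 Introduction

Camera motion estimation (CME) recovers the rotation $R$ and the translation direction $t$ between two calibrated views from matched image points. Without noise, each match $(y_i,z_i)$ satisfies $z_i^\top Ey_i=0$, where $E=t^\wedge R$ is the essential matrix.

Zeng *et al.* [1] treat the noisy problem in two steps. They remove the bias of a $9\times9$ moment matrix and take its null vector. They then apply one Gauss-Newton iteration to the maximum likelihood (ML) objective. Their guarantees are asymptotic in the number $m$ of matches, and assume that the scene and the camera centers lie on no ruled quadric. They also report nearly degenerate scenes in real data, where their implementation inspects a second eigenvector and falls back on RANSAC.

This leaves two questions. How does the best possible accuracy depend on the margin by which the assumption holds? What can be guaranteed when there is no margin? We measure the margin by a lower bound $\lambda$ on the second smallest eigenvalue of the noise-free moment matrix, and we let an estimator return a short list of poses, as minimal solvers do. We keep the noise model of [1], with $\sigma\le1$, and assume bounded geometry, image spread and parallax (Assumptions 1–3). Our contributions are the following.

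(i). We find the minimax error, up to constants, for all large $m$, all small $\lambda\ge0$ and every fixed list size (Theorem 1). With one or two candidates, the worst-case error of the first step of [1] cannot be improved in order. A third candidate caps the error at order $(\sigma^2/m)^{1/6}$ however small $\lambda$ is. Further candidates change only the constant.

(ii). We prove a stability inequality for the epipolar equations, with exponent $1/3$, whose constant does not depend on the shape of the scene (Theorem 2).

(iii). We give an estimator that attains these rates. It sees the data only through the $9\times9$ moment matrix, and needs neither $\sigma$ nor $\lambda$ (Theorem 3).

(iv). We show that ML with unconstrained depths is suboptimal by a power of $m$. On one fixed surface, at fixed noise level, our first candidate has error $O_p(m^{-1/6})$, while the nearest stationary point of the likelihood has error of order $m^{-1/10}$ (Theorem 5).

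Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the problem and the main theorem. Section 5 constructs the estimator, Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

The noise-free theory is classical. Krames [2] described the dangerous surfaces of photogrammetry, among them the circular cylinder through the baseline that we use below. Longuet-Higgins [3] showed that two views of a surface sustain at most three interpretations; see also [4], and [5] for projective cameras. The cylinder and the number three are therefore not new. These results concern exact solutions. They give no bound on approximate solutions that is uniform as interpretations merge or as a quadric flattens to a plane.

Sensitivity to noise has mostly been studied to first order. Cramér-Rao bounds (CRB) for CME appear in [1], [6], [7]. Fan *et al.* [8] compute condition numbers of the minimal problems and characterize where they are infinite. We quantify the error at and near such singularities when many matches are available.

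In models of fixed dimension, singular Fisher information can lead to ML rates $m^{-1/(2j)}$ with integer $j$ [9]. CME also has one unknown depth per match, which makes it a Neyman-Scott problem [10]. Okatani and Deguchi [11] exploit this to improve on the accuracy of ML in geometric estimation. In Theorem 5 the two effects combine, and ML loses in the exponent.

Several of our tools are borrowed. The noise estimate and the bias elimination are from [1]. Confidence sets obtained from whitened moment conditions are standard under weak identification [12]. We use farthest-point selection [13], and sign tests in the spirit of Cai *et al.* [14]. Scoring a list by its best member follows list-decodable learning [15]. The lower bound uses the familiar loss of information in mixtures with close components [16].

In short, earlier work classifies the exact ambiguities and describes the error away from them. We know of no earlier finite-sample guarantee that holds across them.

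## 3 Preliminaries

### 3.1 Notations

Image points are vectors in $\mathbb R^3$ with third coordinate $1$. We put $W=\mathrm{diag}(1,1,0)$ and $v^\wedge x=v\times x$. A $3\times3$ matrix $F$ is identified with $\mathrm{vec}(F)$ and given the Frobenius norm. Thus $QF$ means $Q\,\mathrm{vec}(F)$ when $Q$ is $9\times9$. The angle between the lines spanned by $F$ and $F'$ is $d(F,F')$.

For a quantity $f_i$ indexed by the matches, $\langle f\rangle=\frac1m\sum_if_i$ and $\|f\|_m=\langle\|f\|^2\rangle^{1/2}$. The norm $\|p\|$ of a homogeneous polynomial, or form, is the Euclidean norm of its coefficients. In bounded degree, $\|pq\|\asymp\|p\|\|q\|$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constant $\gamma$ of Section 4.

### 3.2 Preliminaries in probability

We use three standard properties of the Hellinger distance $\|\sqrt p-\sqrt q\|_{L^2}$. It dominates total variation, and its square is subadditive over product measures [17]. Along a smooth path of densities it is at most half the integral of the $L^2$ norm of the score, as one sees by differentiating $\sqrt p$.

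### 3.3 The essential matrix

Let $\mathcal M_E=\{t^\wedge R:R\in\mathrm{SO}(3),\ t\in S^2\}$. The map $(R,t)\mapsto\pm t^\wedge R$ is a smooth four-fold covering of $\mathcal M_E/\pm$. Its fibers consist of $(R,\pm t)$ and $((2tt^\top-I)R,\pm t)$ [4], [18].

Demazure's cubic map [19] is
$$\mathcal D(F)=2FF^\top F-\mathrm{tr}(FF^\top)F .$$
By the singular value decomposition, its real zeros are exactly the multiples of elements of $\mathcal M_E$.

## 4 Minimax Problem Formulation

A *configuration* consists of a pose $(R,t)$, first-image points $y_i$, and inverse depths $k_i$ in units of the baseline, for $i=1,\dots,m$. All of these are deterministic. As in [1], we observe $y_i$ and
$$z_i=z_i^o+\epsilon_i,\qquad z_i^o=w_i/w_{i3},\qquad w_i=Ry_i+k_it. \tag{1}$$
The noises $\epsilon_i\sim\mathcal N(0,\sigma^2W)$ are independent, and $0<\sigma\le1$. Fix $\gamma\in(0,1)$.

**Assumption 1 (bounded geometry).** For all $i$, we have $\|y_i\|\le1/\gamma$, $\gamma\le k_i\le1/\gamma$ and $w_{i3}\ge\gamma$.

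**Assumption 2 (spread).** Every cubic form $p$ satisfies $\|p(y)\|_m\ge\gamma\|p\|$.

Since $y_{i3}=1$, the same bound holds for linear and quadratic forms.

**Assumption 3 (parallax and second-image spread).** For all unit vectors $l,a$ and all $U\in\mathrm{SO}(3)$,
$$\|(l^\top y)\,z^o\times Uy\|_m\ge\gamma,\qquad \|(l^\top y)(a^\top z^o)\|_m\ge\gamma .$$

In words, even after the points on one line of the first image are discarded, the second image is neither a rotated copy of the first nor collinear. When the baseline is a small fraction of the depth, this places no restriction on the shape of the scene.

**Lemma 1.** *For each $\gamma_0\in(0,1)$ there is $k_+>0$ with the following property. Suppose that $\|y_i\|\le1/\gamma_0$, that $(Ry_i)_3\ge\gamma_0$, and that Assumption 2 holds with $\gamma_0$. If $0<k_-\le k_+$, then Assumptions 1–3 hold for every choice of $k_i\in[k_-,k_+]$, with $\gamma$ depending only on $\gamma_0$ and $k_-$.*

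The proof is in Appendix A.

Put $E^o=t^\wedge R$ and $Q^o=\langle(y\otimes z^o)(y\otimes z^o)^\top\rangle$. The quadratic form of $Q^o$ is $F\mapsto\|z^{o\top}Fy\|_m^2$. Denote its eigenvalues by $0=\lambda_1\le\lambda_2\le\dots\le\lambda_9$. With $q_F(y)=y^\top R^\top Fy$ and $\ell_F(y)=t^\top Fy$,
$$w_{i3}\,z_i^{o\top}Fy_i=q_F(y_i)+k_i\ell_F(y_i). \tag{2}$$
If $q_F=\ell_F=0$, then $R^\top F$ is skew with axis $R^\top t$, so $F$ is a multiple of $E^o$. By compactness,
$$\|F\|\le C(\|q_F\|+\|\ell_F\|)\qquad\text{for }F\perp E^o. \tag{3}$$

The polynomials $q_F(x)+\ell_F(x)$ therefore fill the eight-dimensional space of quadratic polynomials that vanish at both camera centers. Hence $\lambda_2>0$ exactly when no quadric contains the centers and the scene points $y_i/k_i$. In particular, $\lambda_2>0$ implies the ruled-quadric assumption of [1].

Let $\mathcal C(\lambda)$ be the class of configurations that satisfy Assumptions 1–3 and $\lambda_2\ge\lambda$. The *error* of a list of poses $(\hat R_j,\hat t_j)$ is
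$$\min_j\big(\|\hat R_j-R\|+\|\hat t_j-t\|\big).$$
The *minimax error* $\mathcal E_N$ is the infimum of all $\delta$ such that some estimator returning $N$ poses has error at most $\delta$ with probability at least $3/4$, for every configuration in $\mathcal C(\lambda)$. Set
$$r=\frac{\sigma\sqrt{\lambda+\sigma^2}}{\lambda\sqrt m},\qquad r=\infty\ \text{ if }\lambda=0 .$$

**Theorem 1.** *There are absolute constants $\gamma_1,\lambda_0>0$ such that, for $0<\gamma\le\gamma_1$, $0\le\lambda\le\lambda_0$, $0<\sigma\le1$ and $m\ge m_0(\gamma)$,*
$$\mathcal E_N\asymp\begin{cases}\min\{1,\ r\},&N=1,2,\\[2pt] \min\{(\sigma^2/m)^{1/6},\ r\},&N\ge3.\end{cases}$$
*The implied constants depend only on $\gamma$ and $N$.*

Theorem 1 follows from Theorems 3 and 4 below.

**Remark 1.** When no $y_i$ is the epipole, the Fisher information in a unit tangent direction $F$, with the depths unknown, is
$$\sigma^{-2}\sum_i\frac{(z_i^{o\top}Fy_i)^2}{\|WE^oy_i\|^2}\ge\frac{cm\lambda}{\sigma^2}.$$
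The CRB thus suggests an error $O(\sigma/\sqrt{\lambda m})$. For $\lambda\ll\sigma^2$, the rate $r$ is larger by a factor of order $\sigma/\sqrt\lambda$.

## 5 Three-Candidate Estimator Design

### 5.1 Uniform stability of the epipolar equations

**Theorem 2.** *Under Assumptions 1–3, any four matrices $E_1,\dots,E_4\in\mathcal M_E$ satisfy*
$$\min_{i<j}d(E_i,E_j)^3\le C\max_j\|Q^oE_j\|.$$

The proof is in Appendix B. If $\lambda_3$ is bounded below, approximate solutions lie near a projective line, and we interpolate the cubic $\mathcal D$ along it. The harder case is that of nearly planar scenes, where $\lambda_3$ is small and may be comparable to the residual. There we show that three approximate solutions must lie within $O(\sqrt{\lambda_3})$ of a critical point of a complex quadratic. The small derivative at that point compensates for the small eigenvalue.

### 5.2 Confidence set and candidate selection

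Following [1], let
$$Q=\langle(y\otimes z)(y\otimes z)^\top\rangle,\qquad S=\langle yy^\top\rangle\otimes W,$$
$$\hat\sigma^2=1/\lambda_{\max}(Q^{-1}S),\qquad Q^{\rm BE}=Q-\hat\sigma^2S .$$
Theorem 2 involves the whole vector $Q^oE$, so we test the whole vector $Q^{\rm BE}E$:
$$T(E)=\|Q^{-1/2}Q^{\rm BE}E\|/\hat\sigma .$$
To choose among the four poses of an essential matrix, we use
$$M_1(R',t')=\langle(t'\times z)^\top(t'\times R'y)\rangle,\qquad M_2(R',t')=\langle(R'y\times z)^\top(R'y\times t')\rangle .$$

**Algorithm 1.** *Input:* the matches and a confidence parameter $A\ge1$.

1. Let $\hat E_1$ minimize $T$ over $\mathcal M_E$.
2. Form $\mathcal S=\{E\in\mathcal M_E:T(E)\le A/\sqrt m\}$.
3. For $j=2,3$, let $\hat E_j$ maximize $\min_{i<j}d(E,\hat E_i)$ over $E\in\mathcal S$.
4. For each $j$, return the pose of $\pm\hat E_j$ with $M_1>0$ and $M_2>0$.

Ties are broken lexicographically. A step that is undefined returns an arbitrary value.

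**Theorem 3.** *Let the configuration lie in $\mathcal C(\lambda)$, and let $0<\sigma\le1$ and $1\le A\le\sqrt m$. With probability at least $1-C/A^2$, the first pose of Algorithm 1 has error at most $CAr$, and the list of three has error at most $C(A\sigma/\sqrt m)^{1/3}$.*

The proof is in Appendix C. The matrix $S$ and the coefficients of $M_1,M_2$ are linear functions of $Q$. The algorithm therefore makes one $O(m)$ pass over the data, followed by semialgebraic problems whose size does not depend on $m$.

**Remark 2.** The null vector of $Q^{\rm BE}$ used in [1] has $T=0$. By inequality (11) in Appendix C, it lies within angle $CAr$ of $E^o$ with the same probability. With the sign tests of step 4, the first step of [1] is thus rate-optimal among estimators with one or two outputs.

## 6 Lower Bounds

### 6.1 A family of nearly indistinguishable motions

Take points $y_i\in[-1,1]^2\times\{1\}$ that satisfy Assumption 2 with an absolute constant $\gamma_0\le1/2$. For $m\ge16$ one can cycle through a $4\times4$ grid, on which no nonzero cubic vanishes, and perturb the points slightly to make them distinct. Let $b=k_+/3$ with $k_+$ from Lemma 1. Let $\gamma_1$ be the constant that Lemma 1 gives for $k_-=b/2$.

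The *cylinder configuration* is
$$R=I,\qquad t=e_1,\qquad k_i=b(1+y_{i2}^2),\qquad \bar z_i=y_i+k_ie_1, \tag{4}$$
where $\bar z_i$ denotes its noise-free matches. The scene lies on $x_2^2+x_3^2=x_3/b$, as when a camera moves along a valley of circular cross-section.

Consider the matrices
$$F=\begin{pmatrix}\alpha&0&s\\0&\beta&-1\\-s&1&\alpha+\beta\end{pmatrix},\qquad \det F=\alpha\big(1+\beta(\alpha+\beta)\big)+s^2\beta .$$
Direct multiplication gives
$$FF^\top-\tfrac12\mathrm{tr}(FF^\top)I=\begin{pmatrix}-1-\beta(\alpha+\beta)&-s&s\beta\\-s&-s^2-\alpha(\alpha+\beta)&-\alpha\\s\beta&-\alpha&\alpha\beta\end{pmatrix},$$
and then $\mathcal D(F)=2\det F\cdot\mathrm{diag}(-1,-1,1)$.

Put $\beta=-bs$. By the implicit function theorem, $\det F=0$ has an odd analytic solution $\alpha(s)=bs^3+O(s^5)$. The resulting matrix $E(s)$ is essential up to scale, with
$$E(0)=e_1^\wedge,\qquad \dot E:=E'(0)=e_2^\wedge+b\,e_1^\wedge e_1^\wedge .$$
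Its pose near $(I,e_1)$ is
$$R_s=I+sb\,e_1^\wedge+O(s^2),\qquad t_s=e_1+se_2+O(s^2).$$
For any image point $y=(y_1,y_2,1)^\top$ and any $k$,
$$(y+ke_1)^\top E(s)y=s\big(k-b(1+y_2^2)\big)+\alpha(s)\,(1+y_1^2+ky_1). \tag{5}$$

Identity (5) has two consequences. First, $\bar z_i$ lies within $C|s|^3$ of the epipolar line $E(s)y_i$. Second, the right side is odd in $s$. For small $\delta>0$ and $a=\alpha(\delta)/\delta$, the point
$$y+\frac{b(1+y_2^2)-a(1+y_1^2)}{1+ay_1}\,e_1 \tag{6}$$
therefore lies on all three lines $E(-\delta)y$, $E(0)y$ and $E(\delta)y$.

### 6.2 Lower bound for all estimators

To obtain $\lambda_2\ge\lambda$, we roughen these surfaces with random signs. Roughness below the noise level is visible only through second and higher moments, which explains the form of $r$.

**Theorem 4.** *The lower bounds of Theorem 1 hold in the parameter range stated there. They remain true if $\sigma$ is known, and if only the rotation or only the translation is scored.*

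The proof is in Appendix D.

### 6.3 Suboptimality of maximum likelihood

Minimizing the reprojection error over unconstrained $k_i$ gives
$$f_m(E)=\big\langle(z^\top Ey)^2/\|WEy\|^2\big\rangle .$$
This is the objective to which the Gauss-Newton step of [1] is applied. Let $D_m$ be the distance, in the metric $d$, from $E^o$ to the set of stationary points of $f_m$ on $\mathcal M_E$.

**Theorem 5.** *Fix $\sigma\in(0,1]$ and consider the cylinder configuration (4). Its noise-free matches determine the essential matrix up to sign, and $d(\hat E_1,E^o)=O_p(m^{-1/6})$. In contrast, for every $p\in(0,1)$ there are $c_p,C_p>0$ such that*
$$\liminf_{m\to\infty}\ \mathbb P\big(c_pm^{-1/10}\le D_m\le C_pm^{-1/10}\big)\ge1-p .$$

The proof is in Appendix E. Along the curve $E(s)$ the expected objective grows like $s^6$, but the epipolar lines turn at first order in $s$. The turning couples the two noise components and adds a random term of size $s/\sqrt m$. The two terms balance at $s\asymp m^{-1/10}$.

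The lower bound applies to the global minimizer and to any list of local minimizers, however long. It also holds along scenes with $\lambda_2>0$. Indeed, the roughening of Appendix D with amplitude $1/m$ produces such scenes and changes the law of the data by $o(1)$ in total variation.

## 7 Conclusion

For Gaussian noise in one image, and under Assumptions 1–3, we have determined the statistical cost of weakening the critical-surface assumption. An estimator with one or two outputs needs $m\gg\sigma^2(\lambda+\sigma^2)/\lambda^2$ matches to be uniformly consistent. With three outputs the assumption can be dropped, at the optimal rate $(\sigma^2/m)^{1/6}$. Stationary points of the unconstrained likelihood do not reach that rate. The results are theoretical: we have not optimized the constants or implemented Algorithm 1, and outliers are not covered.

## Appendix A: Proof of Lemma 1

Constants here depend only on $\gamma_0$. For $k_+\le\gamma_0/2$ we have $w_{i3}\asymp1$. So Assumption 1 holds, and we may replace $z^o$ by $w$ in Assumption 3. Its second inequality follows from $\|(l^\top y)(a^\top w)\|_m\ge c-Ck_+$.

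For the first, put $V=R^\top U$, $t'=R^\top t$, $e=\|V-I\|$, and
$$\Pi=\|(l^\top y)\,(y+kt')\times Vy\|_m .$$
We apply Assumption 2 in three ways.

- The vector of forms $y\times Vy$ is linear in $V$ and vanishes only for scalar matrices. On $\mathrm{SO}(3)$ the distance from $V$ to the scalar matrices is at least $ce$. Hence $\Pi\ge ce-Ck_+$.
- Write $V=\exp\omega^\wedge$ with $\|\omega\|\le\pi$. The $t'$-component of the cross product does not involve $k$ and equals $(t'^\top\omega)\|y\|^2-(t'^\top y)(\omega^\top y)+O(e^2)$. The leading form is nonzero for $\omega\ne0$, by comparison of ranks. Hence $\Pi\ge ce-Ce^2$.
- Comparison with $V=I$ gives $\Pi\ge ck_--Ce$.

The last two bounds give $\Pi\ge ck_-$ when $e$ is below a constant $e_0$. The first gives $\Pi\ge c$ for $e\ge e_0$, once $k_+$ is small. ∎

## Appendix B: Proof of Theorem 2

Let $F_1=E^o/\sqrt2,F_2,\dots,F_9$ be orthonormal eigenvectors of $Q^o$ for $\lambda_1,\dots,\lambda_9$. Let $L_p$ be the span of the first $p$. Then
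$$\lambda_{p+1}\,\mathrm{dist}(F,L_p)\le\|Q^oF\|. \tag{7}$$

**Lemma 2.** *There is $\lambda_*=\lambda_*(\gamma)>0$ such that $\lambda_4>\lambda_*$ and the following holds. If $\lambda_3=\eta^2\le\lambda_*$, then*
$$L_3=\{v^\wedge H+\Psi v:v\in\mathbb R^3\},$$
*where $\Psi$ is a linear map of norm at most $C\eta$. Here $\|H\|,\|H^{-1}\|\le C$, and the extreme singular values of $H$ differ by at least $c$.*

*Proof.* Let $p\in\{3,4\}$ and suppose that $\lambda_p=\eta^2$ is small. By (2), every unit $F\in\mathrm{span}(F_2,\dots,F_p)$ satisfies $\|q_F+k\ell_F\|_m\le C\eta$. Assumption 2 gives $\|q_F\|\le C(\|\ell_F\|+\eta)$, and then (3) gives $\|\ell_F\|\ge c$.

This span therefore has a bounded basis $G_1,\dots,G_{p-1}$ whose linear forms $\ell_j=\ell_{G_j}$ are orthonormal. Write $q_j=q_{G_j}$. At the data points,
$$q_i\ell_j-q_j\ell_i=(q_i+k\ell_i)\ell_j-(q_j+k\ell_j)\ell_i .$$
By Assumption 2, the cubic form on the left has norm at most $C\eta$.

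Complete the $\ell_j$ to an orthonormal coordinate system. Write $q_j=\ell_jn_j+o_j$, where $n_j$ is linear and $o_j$ does not involve $\ell_j$. For $i\ne j$,
$$q_i\ell_j-q_j\ell_i=\ell_i\ell_j(n_i-n_j)+o_i\ell_j-o_j\ell_i .$$
The three terms have no monomial in common. So $n_i-n_j$ and $o_j$ have norm $O(\eta)$.

Define a bounded vector $n$ by $n^\top y=-n_1(y)$, and put $H=R+tn^\top$. Then the form
$$y^\top H^\top G_jy=q_j+(n^\top y)\ell_j$$
has norm $O(\eta)$. Subtracting it from $q_1+k\ell_1$ for $j=1$, and using $w-Hy=(k-n^\top y)t$, we get
$$\|\ell_1(y)(w-Hy)\|_m\le C\eta .$$
The second part of Assumption 3 now gives $\|H^\top a\|\ge c$ for all unit $a$. The first part gives $\|H-\rho U\|\ge c$ for all $\rho\in\mathbb R$ and $U\in\mathrm{SO}(3)$. These are the stated properties of $H$.

The matrices $F$ with $H^\top F$ skew form the three-dimensional space $K_H=\{v^\wedge H\}$. This space contains $E^o$. The symmetric part of $H^\top G_j$ is $O(\eta)$, so $G_j$ lies within $C\eta$ of $K_H$. Hence every unit element of $L_p$ lies within $C\eta$ of $K_H$. For small $\eta$ this is impossible if $p=4$, and it makes $L_3$ a graph over $K_H$ if $p=3$. ∎

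**Lemma 3.** *If $F\perp E^o$ is a unit matrix and $\mathcal D$ vanishes on $\mathrm{span}(E^o,F)$, then $\|z^{o\top}Fy\|_m\ge c$.*

*Proof.* To classify such $F$, rotate both frames so that $R=I$ and $t=e_3$. The matrix $F$ is tangent to $\mathcal M_E$ at $E^o$, so it equals $\dot t^\wedge+e_3^\wedge\omega^\wedge$ with $\dot t\perp e_3$. Thus
$$F=\begin{pmatrix}aI_2&p\\q^\top&0\end{pmatrix},\qquad p,q\in\mathbb R^2 .$$
Let $J$ be the upper left $2\times2$ block of $e_3^\wedge$. The off-diagonal blocks of $\mathcal D(uE^o+F)$ are $(\|p\|^2-\|q\|^2)p$ and $(\|q\|^2-\|p\|^2)q^\top$. Its $(3,3)$ entry is $2p^\top(uJ+aI_2)q$. These vanish for all $u$. So either $p=q=0$, or else $a=0$ and $q=\pm p$.

Return to the original frames. In the first case $\ell_F=0$, and the claim follows from (2), (3) and Assumption 2.

In the second case $F=v^\wedge U/\sqrt2$, where $v\perp t$ is a unit vector and $U$ is $R$ or $(2tt^\top-I)R$. Put $g_i=z_i^o\times Uy_i$ and $v'=t\times v$. Then $t^\top g_i=0$ and $|v^\top g_i|=\sqrt2\,|z_i^{o\top}Fy_i|$. Since $g_i\perp Uy_i$,
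$$(v'^\top g_i)(v'^\top Uy_i)=-(v^\top g_i)(v^\top Uy_i).$$
Hence $|v'^\top Uy_i|\,\|g_i\|\le C|z_i^{o\top}Fy_i|$. Apply Assumption 3 with $l=U^\top v'$. ∎

*Proof of Theorem 2.* Let $\delta=\min_{i<j}d(E_i,E_j)$ and $\tau=\max_j\|Q^oE_j\|$. Suppose that $\delta>0$ and $\tau\le c_0\delta^3$. We derive a contradiction by choosing first a small constant $\eta_0\le\sqrt{\lambda_*}$, and then a small $c_0$.

**Case 1: $\lambda_3=\eta^2\le\eta_0^2$.** Constants in this case do not depend on $\eta_0$. Take $H,\Psi$ from Lemma 2. After multiplying all matrices on the left by a rotation, we may write
$$HH^\top=\mu I+\nu M,\qquad M=\mathrm{diag}(-\beta^2,0,1),\qquad 0\le\beta\le1,\quad |\nu|\ge c .$$
Here $\mu$ is the middle eigenvalue, and $\mu+\nu$ is the eigenvalue farthest from it.

With $P=\|v\|^2I-vv^\top$, we have $\mathcal D(v^\wedge H)=\nu B(v)H$, where
$$B(v)=2v^\wedge MP-\mathrm{tr}(MP)\,v^\wedge .$$
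The first row of $B$ contains
$$B_{11}=-2v_1v_2v_3,\qquad B_{12}=v_3\big(v_1^2-(1+\beta^2)v_2^2-\beta^2v_3^2\big).$$
If $v$ is a unit vector with $v_3=0$, then $B(v)e_3=(1+\beta^2v_2^2)\,v\times e_3$, which has norm at least $1$. So every unit $v$ with $\|B(v)\|\le1/2$ has $|v_3|\ge c$.

By (7), $E_j$ is within $C\tau$ of its projection on $L_3$. This projection is $v^\wedge H+\Psi v$ with $\|v\|\asymp1$ and $\|B(v)\|\le C(\tau+\eta)$. Thus $|v_3|\ge c$, and we can rescale by a bounded factor to $v_3=1$.

On the plane $v_3=1$, use the complex coordinate $\xi=v_1+\mathrm i\sqrt{1+\beta^2}\,v_2$. Then
$$B_{12}-\mathrm i\sqrt{1+\beta^2}\,B_{11}=\xi^2-\beta^2 .$$
The same combination of entries of $\nu^{-1}\mathcal D(v^\wedge H+\Psi v)H^{-1}$ is
$$\Phi(\xi)=\xi^2-\beta^2+\psi(\xi), \tag{8}$$
where $\psi$ is a cubic polynomial in $\mathrm{Re}\,\xi,\mathrm{Im}\,\xi$ with coefficients $O(\eta)$. The matrices $E_1,E_2,E_3$ give points with
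$$|\xi_j|\le C,\qquad |\Phi(\xi_j)|\le C\tau,\qquad |\xi_i-\xi_j|\ge c\delta\quad(i\ne j).$$

Subtract (8) at two of these points and divide by $\xi_i-\xi_j$. This gives $|\xi_i+\xi_j|\le C(\eta+\tau/\delta)$ for all three pairs, so $|\xi_j|\le C(\eta+\tau/\delta)$. The points are $c\delta$ apart and $\tau/\delta\le c_0\delta^2$. It follows that
$$\eta\ge c\delta,\qquad |\xi_j|\le C\eta. \tag{9}$$

Now apply (7) with $p=2$. In the coordinates $v$, the subspace $L_2\subset L_3$ has an equation $h^\top v=0$ with $\|h\|=1$. At our three points,
$$|h^\top v|\le C\tau/\eta^2\le Cc_0\delta .$$
Together with (9), this gives $|h_3|\le1/2$. So $L_2$ cuts out a real line $\Lambda$ in the $\xi$-plane, and each $\xi_j$ is within $C\tau/\eta^2$ of it.

The projections $\xi_j'$ on $\Lambda$ are still $c\delta$ apart and lie in a disc $|\xi|\le C\eta$. By (8), $\Phi$ is $C\eta$-Lipschitz on this disc. Therefore
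$$|\Phi(\xi_j')|\le C\tau+C\eta\cdot\tau/\eta^2\le C\tau/\eta .$$
Parametrize $\Lambda$ by arc length. The second divided difference of $\Phi$ at the three points has modulus at most $C\tau/(\eta\delta^2)\le Cc_0$. By (8), its modulus is at least $1-C\eta_0$. This is a contradiction.

**Case 2: $\lambda_3>\eta_0^2$.** Constants may now depend on $\eta_0$. By (7), each $E_j$ is within $C\tau$ of the plane $L_2$. The normalized projections $u_1,\dots,u_4$ satisfy $d(u_i,u_j)\ge\delta/2$ and $\|\mathcal D(u_j)\|\le C\tau$. On $L_2$ the map $\mathcal D$ is a binary cubic form, so
$$\mathcal D(u)=\sum_j\mathcal D(u_j)\prod_{i\ne j}\frac{\det(u,u_i)}{\det(u_j,u_i)},$$
with determinants taken in $L_2$. Hence $\|\mathcal D\|\le C\tau/\delta^3\le Cc_0$ on the unit circle of $L_2$.

By compactness, the distance from $F_2$ to the set of matrices in Lemma 3 then tends to $0$ with $c_0$. This is uniform in $E^o$, because $\mathcal D$ commutes with rotations on both sides. Lemma 3 gives $\lambda_2\ge c$ for small $c_0$.

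On the other hand, some $E_j$ has $d(E_j,E^o)\ge\delta/2$. So (7) gives $\lambda_2\le C\tau/\delta\le Cc_0$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

**Relative concentration.** Let $\Sigma=\mathbb EQ=Q^o+\sigma^2S$. Since $z^o_{i3}=1$,
$$\|Fy_i\|\le C\big(\|WFy_i\|+|z_i^{o\top}Fy_i|\big).$$
Assumption 2 then gives $Q^o+S\succeq cI$. Hence $\Sigma\succeq c\sigma^2I$, and the form $S$ is positive at $E^o$.

Put $a_i=\Sigma^{-1/2}(y_i\otimes z_i^o)$ and $\xi_i=\Sigma^{-1/2}(y_i\otimes\epsilon_i)$. Then $\langle\|a\|^2\rangle\le9$ and $\mathbb E\|\xi_i\|^4\le C$. The matrix
$$G=\Sigma^{-1/2}(Q-\Sigma)\Sigma^{-1/2}=\langle a\xi^\top+\xi a^\top+\xi\xi^\top-\mathbb E\xi\xi^\top\rangle$$
is an average of independent centered terms, so $\mathbb E\|G\|^2\le C/m$.

Let $\kappa=c_1A/\sqrt m$, where $c_1\le1/8$ is a small constant. With probability at least $1-C/A^2$ we have $\|G\|\le\kappa$. We work on this event, where
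$$(1-\kappa)\Sigma\preceq Q\preceq(1+\kappa)\Sigma .$$
The number $\hat\sigma^2$ is the largest $s$ with $Q\succeq sS$. Likewise, $\sigma^2$ is the largest $s$ with $\Sigma\succeq sS$. Thus $|\hat\sigma^2-\sigma^2|\le\kappa\sigma^2$, and $\Sigma^{-1/2}(Q^{\rm BE}-Q^o)\Sigma^{-1/2}$ has operator norm at most $2\kappa$.

**The confidence set.** For any $F$ with $\|F\|=\sqrt2$, put $\rho(F)=\|\Sigma^{-1/2}Q^oF\|$. Since $\sigma^2S\preceq\Sigma$,
$$\|\Sigma^{1/2}F\|\le\rho(F)+\|\Sigma^{-1/2}\sigma^2SF\|\le\rho(F)+C\sigma .$$
Therefore
$$\Big|\,\|\Sigma^{-1/2}Q^{\rm BE}F\|-\rho(F)\Big|\le2\kappa\big(\rho(F)+C\sigma\big). \tag{10}$$
At $F=E^o$ this gives $T(E^o)\le C\kappa$. So $E^o\in\mathcal S$ when $c_1$ is small, and then also $\hat E_1\in\mathcal S$.

Conversely, if $T(F)\le A/\sqrt m$, then (10) gives $\rho(F)\le CA\sigma/\sqrt m$. Write $F=\sum_j\theta_jF_j$ in the eigenbasis of $Q^o$. Since $\Sigma\preceq C(Q^o+\sigma^2I)$,
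$$\rho(F)^2\ge c\sum_j\frac{\lambda_j^2}{\lambda_j+\sigma^2}\,\theta_j^2 .$$
The function $x^2/(x+\sigma^2)$ is increasing and $\lambda_j\le C$. Hence
$$T(F)\le A/\sqrt m\quad\Longrightarrow\quad \|Q^oF\|\le CA\sigma/\sqrt m\ \text{ and }\ d(F,E^o)\le CAr. \tag{11}$$

**The list.** Inequality (11) gives $d(\hat E_1,E^o)\le CAr$. Let $\delta=\min_jd(\hat E_j,E^o)$. Because $E^o\in\mathcal S$, step 3 makes $\hat E_1,\hat E_2,\hat E_3,E^o$ pairwise at least $\delta$ apart. Theorem 2 and (11) give $\delta^3\le CA\sigma/\sqrt m$.

**The poses.** At the true pose and without noise,
$$M_1=\langle\|t\times Ry\|^2/w_3\rangle\ge c,\qquad M_2=\langle k\|t\times Ry\|^2/w_3\rangle\ge c .$$
Both statistics are polynomials in the pose. The noise adds centered terms of variance $O(1/m)$ to their coefficients. So, except with probability $C/m\le C/A^2$, both are positive on a ball of constant radius about $(R,t)$.

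By the covering property, one pose of $\pm\hat E_j$ is within $C\,d(\hat E_j,E^o)$ of $(R,t)$. If $d(\hat E_j,E^o)$ is below a small constant, this pose passes both tests. The other three fail, since the half-turn about the translation reverses $M_1$, and negating the translation reverses $M_2$ but not $M_1$. If $d(\hat E_j,E^o)$ is above that constant, every pose has error at most $C\,d(\hat E_j,E^o)$. ∎

## Appendix D: Proof of Theorem 4

Constants are absolute, except in the last step, where they may depend on $N$.

**Hypotheses.** Fix a small $\delta>0$. A hypothesis consists of a value $s$ and a center $\mu_i$ on each line $E(s)y_i$.

- For $N\le2$, take $s\in\{-\delta,0,\delta\}$, with the common centers (6).
- For $N\ge3$, take $s\in\{0,\delta,\dots,(2N-1)\delta\}$. Let $\mu_i$ be the orthogonal projection of $\bar z_i$ on the line $E(s)y_i$ in the image plane. By (5), $\|\mu_i-\bar z_i\|\le C|s|^3$.

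Let $u_i(s)=e_1+O(s)$ be the unit direction of that line, with third coordinate $0$. Draw independent uniform signs $\zeta_i$ and set
$$z_i^o=\mu_i+\eta\zeta_iu_i(s),\qquad \eta=C_1\sqrt\lambda .$$

This point is a linear combination of $R_sy_i$ and $t_s$. The coefficients tend to $1$ and $b(1+y_{i2}^2)$, uniformly, as $s,\delta,\eta\to0$. So when these three quantities are below an absolute constant, the point has the form (1) for the pose $(R_s,t_s)$, with $k_i\in[b/2,3b]$. By Lemma 1, Assumptions 1–3 hold with $\gamma_1$.

**The eigenvalue gap.** For a unit $F\perp E(s)$, put $g_i=\mu_i^\top Fy_i$ and $h_i=u_i^\top Fy_i$. Both $R_sy_i$ and $t_s$ are combinations of $\mu_i$ and $u_i$ with bounded coefficients. So (3) and Assumption 2 give $\|g\|_m^2+\|h\|_m^2\ge c_2$.

As $F$ varies, $g$ ranges over a space of dimension at most $9$ that does not depend on the signs. Expand $g$ in an orthonormal basis for $\|\cdot\|_m$, and expand $F$ in the standard basis. The Cauchy-Schwarz inequality gives $|\langle\zeta gh\rangle|\le\kappa\|g\|_m$ for all unit $F$ at once, where $\mathbb E\kappa^2\le C/m$. For $\eta\le1$,
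$$\|g+\eta\zeta h\|_m^2\ge\tfrac12\|g\|_m^2+\eta^2\|h\|_m^2-2\eta^2\kappa^2\ge\eta^2\big(c_2/2-2\kappa^2\big).$$
Choose $C_1^2=4/c_2$, and then $\lambda_0$ small enough for the restrictions on $\eta$. For $m\ge m_0$, the configuration lies in $\mathcal C(\lambda)$ with probability at least $49/50$ under each hypothesis.

**Distance between hypotheses.** After averaging over the signs, the observations are independent. In the image plane, each has a law
$$\tfrac12\mathcal N(\mu+v,\sigma^2I_2)+\tfrac12\mathcal N(\mu-v,\sigma^2I_2),\qquad \|v\|\le\eta .$$
Mixing cannot increase Fisher information, so the scores in $\mu$ and in $v$ have $L^2$ norm at most $C/\sigma$. With $x=z-\mu$, the score in $v$ equals
$$\sigma^{-2}\big(x\tanh(v^\top x/\sigma^2)-v\big).$$
For $\eta\le\sigma$, its $L^2$ norm is at most $C\eta/\sigma^2$.

Join the parameters of two hypotheses by a segment. Their Hellinger distance for one observation is at most
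$$C\frac{\|\mu-\mu'\|}{\sigma}+C|s-s'|\,\frac\eta\sigma\min\Big\{1,\frac\eta\sigma\Big\}\le C\frac{\|\mu-\mu'\|}{\sigma}+C\frac{|s-s'|}{r\sqrt m}.$$

**Testing.** By Section 3.2, the total variation between the laws of the full data is at most $C\delta/r$ for $N\le2$. It is at most $C(\sqrt m\,\delta^3/\sigma+\delta/r)$ for $N\ge3$. Take $\delta$ to be a small multiple of the rate claimed in Theorem 1. Then these bounds are at most $1/50$, and all values of $s$ are as small as required above.

The rotations $R_s$ of different hypotheses are at least $c\delta$ apart, and so are the translations $t_s$. One candidate can therefore be within $c\delta/3$ of at most one hypothesis. Every list of size $N$ misses at least a third of the hypotheses.

Average this statement under the hypothesis $s=0$ and change measure. Some hypothesis is missed with probability at least $1/3-1/50$ under its own law. Now discard the signs for which the configuration is outside $\mathcal C(\lambda)$. There remains a configuration in $\mathcal C(\lambda)$ that is missed with probability at least $1/3-2/50>1/4$. ∎

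## Appendix E: Proof of Theorem 5

**Geometry.** On the cylinder, $\bar z^\top Fy$ is the value of the cubic form
$$y_3\,y^\top Fy+b(y_2^2+y_3^2)\,e_1^\top Fy .$$
This form vanishes for $F\in K:=\mathrm{span}(E^o,\dot E)$. Conversely, if it vanishes, then $y_3$ divides $e_1^\top Fy$. Subtracting a multiple of $\dot E$ makes $\ell_F=q_F=0$, so $F\in K$. By Assumption 2, $\ker Q^o=K$ and $\lambda_3\ge c$.

The determinant vanishes on $\mathcal M_E$, while $\det(uE^o+v\dot E)=-bv^3$. Projecting $E$ on $K$ therefore gives
$$d(E,E^o)^3\le C\,\mathrm{dist}(E,K),\qquad E\in\mathcal M_E. \tag{12}$$
This proves uniqueness. Together with (7) and (11), it gives $d(\hat E_1,E^o)=O_p(m^{-1/6})$.

**Expansion of the objective.** Choose smooth coordinates $(x,s)\in\mathbb R^4\times\mathbb R$ on $\mathcal M_E$ near $E^o$, in which $(0,s)$ is the normalization of $E(s)$. Since $\|WE^oy_i\|=1$, the functions
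$$g_i=\frac{\bar z_i^\top Ey_i}{\|WEy_i\|},\qquad n_i=\frac{WEy_i}{\|WEy_i\|}$$
are smooth on a fixed closed ball, with derivatives bounded uniformly in $i$ and $m$. We have $f_m=\sigma^2+\langle g^2\rangle+G$, where
$$G=\big\langle2g\,n^\top\epsilon+(n^\top\epsilon)^2-\sigma^2\big\rangle .$$
Each derivative of $G$ is an average of independent centered variables of bounded variance. By the Sobolev inequality on the ball, the first and second derivatives of $G$ are $O_p(m^{-1/2})$ uniformly.

By (5), $g_i(0,s)=O(s^3)$ and $\partial_sg_i(0,s)=O(s^2)$. At the origin, $n_i=-e_2$ and $\partial_sn_i=e_1$. The central limit theorem gives
$$\sqrt m\,\partial_sG(0)=-\frac2{\sqrt m}\sum_i\epsilon_{i1}\epsilon_{i2}\ \Rightarrow\ \mathcal N(0,4\sigma^4). \tag{13}$$

**Lower bound.** Let $J_i=\partial_xg_i(0)$. The $x$-directions span a subspace that meets $K$ only at $0$. Since $\lambda_3\ge c$, we have $\langle JJ^\top\rangle\succeq cI$. Taylor expansion gives
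$$\partial_x\langle g^2\rangle=2\langle JJ^\top\rangle x+O\big(\|x\|(\|x\|+|s|)+|s|^3\big),$$
$$|\partial_s\langle g^2\rangle|\le C(\|x\|+|s|^3)(\|x\|+s^2).$$

Fix $a>0$ and let $\delta=am^{-1/10}$. Suppose there is a stationary point with $\|x\|+|s|\le\delta$. Stationarity in $x$ gives $\|x\|\le C\delta^3+O_p(m^{-1/2})$. So $\|x\|\le C\delta^3$ outside an event of vanishing probability. Stationarity in $s$ then gives
$$\sqrt m\,|\partial_sG(0)|\le Ca^5+o_p(1).$$
By (13), the limit superior of the probability that such a point exists is at most $Ca^5/\sigma^2$. This tends to $0$ with $a$.

**Upper bound.** Let $\tilde E$ minimize $f_m$ over the fixed ball, and put $\tilde d=d(\tilde E,E^o)$. By (12) and $\lambda_3\ge c$, we have $\langle g^2\rangle\ge c\tilde d^{\,6}$ at $\tilde E$. The inequality $f_m(\tilde E)\le f_m(E^o)$ then gives
$$c\,\tilde d^{\,6}\le G(E^o)-G(\tilde E)\le O_p(m^{-1/2})\,\tilde d .$$
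So $\tilde d=O_p(m^{-1/10})$. With probability tending to $1$, the point $\tilde E$ is interior to the ball and hence stationary. ∎
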